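# Straggler-Optimal Topology Design for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous decentralized learning, a worker starts a round only after its neighbours have finished the previous one. Links that speed up averaging therefore also spread the delays of slow workers. We determine the best trade-off between these two effects, up to universal constants, for every number of workers, every target consensus time, and every distribution of i.i.d. computation times $X$ with finite mean. One family of graphs of maximum degree three, rings with sparse expander chords, is optimal among static topologies for all distributions at once, even against directed ones. We also show that static topologies can keep the time per round bounded as the cluster grows if and only if $\int_0^\infty x^{1/3}\,\mathbb P(X>x)^{2/3}\,dx<\infty$. For $n$ workers and Pareto times of index $\alpha>2$, the largest spectral gap compatible with bounded time per round has order $n^{-2/(\alpha-1)}\log^2 n$. A companion result solves the problem for time-varying topologies.

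## 1 Introduction

Decentralized training replaces the global barrier of a parameter server with local exchanges on a communication graph [1, 2]. Its convergence guarantees, counted in rounds, improve with the spectral gap of that graph [2, 3]. The graph also affects how long a round takes, even when communication is free. A slow worker, or *straggler*, holds up its neighbours, which then hold up theirs. Sparse graphs can thus train faster in wall-clock time [4, 5]. This raises a design question: *among all topologies that mix at a given speed, which one suffers least from stragglers?*

Earlier work answers parts of this question. Neglia et al. [4] studied the trade-off as a function of the degree of a regular graph. For exponential computation times, the slowdown is indeed governed by the logarithm of the degree [6]. For heavy tails, bounded degree no longer ensures bounded slowdown [7]. Zeng et al. [8] gave separate necessary and sufficient conditions for it in terms of network dimensions. Marfoq et al. [9] cast topology design as minimizing the cycle time of a max-plus linear system, with deterministic delays and no mixing constraint. Asynchronous methods [10, 11] change the waiting rule and fall outside this question.

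Even the ring, whose time per round is a last-passage percolation constant, has resisted a complete analysis. On one-dimensional networks, bounded slowdown requires $\mathbb EX^2<\infty$ and follows from $\int\mathbb P(X>x)^{1/2}dx<\infty$ [12]. Ganguly et al. [13] showed that finite variance is not enough. For tails of order $x^{-2}$, they proved a slowdown of at least $(\log n)^{3/4}/\log\log n$ at scale $n$, whereas the method of [12] gives the upper bound $\log n$.

We solve the design problem up to universal constants, assuming only that computation times are i.i.d. with finite mean. The optimal topology can be built without knowing their distribution. Along the way we obtain the exact order of the ring's slowdown for every distribution, which closes both gaps above. We know of no earlier matching bounds for either problem.

Section 3 states the results and Section 4 evaluates them for common straggler models.

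## 2 Problem Formulation

### 2.1 Decentralized Training

There are $n\ge3$ workers. In each round, a worker performs a local computation and sends the result to its out-neighbours. For example, decentralized SGD uses the update

$$\boldsymbol w_i\leftarrow\sum_jA_{ij}(\boldsymbol w_j-\eta\,\boldsymbol g_j),$$

where $\boldsymbol g_j$ is a stochastic gradient and $A$ is supported on the graph. Our analysis uses only the waiting rule, so it also covers gradient tracking and accelerated gossip.

### 2.2 Topologies and Consensus Time

A *topology* $\mathcal G$ is a sequence of digraphs $\mathcal G(1),\mathcal G(2),\dots$ on the workers. It is fixed in advance, and each digraph contains all self-loops. An arc $(j,i)\in\mathcal G(k)$ means that $i$ needs the round-$k$ result of $j$ before starting round $k+1$. The topology is *static* if all $\mathcal G(k)$ equal one strongly connected digraph.

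A *site* is a pair $(i,k)$ of a worker and a round. A *walk* is a sequence of sites in consecutive rounds that follows the arcs.

Let $\Pi=\mathbf 1\mathbf 1^\top/n$. The topology has *consensus time at most $\ell$* if, for every $k$, some real matrix $P$ satisfies

$$P\Pi=\Pi P=\Pi,\qquad \|P-\Pi\|_2\le\tfrac12,\tag{1}$$

with $P_{ij}=0$ unless a walk leads from $(j,k)$ to $(i,k+\ell)$. In words, some linear mean-preserving protocol halves the disagreement in $\ell$ rounds. The protocol may use memory, relaying and negative weights.

An undirected static topology has *spectral gap at least $\gamma$* if it supports a symmetric stochastic matrix $A$ with $\|A-\Pi\|_2\le1-\gamma$. Its consensus time is then at most $2\lceil\gamma^{-1/2}\rceil$ (Lemma A.4).

### 2.3 Time per Round (Cycle Time)

The computation times $X_i(k)$ are independent copies of a random variable $X\ge0$ with $0<\mathbb EX<\infty$. A common communication delay can be included in $X$. Worker $i$ finishes round $k$ at time

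$$t_i(k)=X_i(k)+\max_{j:\,(j,i)\in\mathcal G(k-1)}t_j(k-1),\qquad t_i(1)=X_i(1).$$

This is a random max-plus linear system [14]. Give site $(i,k)$ the weight $X_i(k)$. Then $T_K=\max_it_i(K)$ is the weight of the heaviest walk through rounds $1,\dots,K$. As in [9], we measure a topology by its *cycle time*,

$$\tau(\mathcal G)=\limsup_{K\to\infty}\mathbb ET_K/K.$$

Always $\tau\ge\mathbb EX$. On a static topology of diameter $D$, a run of $K\ge D$ rounds takes expected time between $K\tau$ and $2K\tau$ (Lemma A.2).

### 2.4 Optimization Problem

> **Straggler-Optimal Topology**
>
> **Input:** The number of workers $n$, the law of $X$, and an integer $\ell\ge1$.
>
> **Output:** A topology with consensus time at most $\ell$ and the smallest cycle time.

Every static topology has consensus time less than $n$, so in the static case we take $\ell\le n$.

## 3 Theoretical Results and Algorithms

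The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which do not depend on the law of $X$. Let $M(N)$ be the expected maximum of $N$ independent copies of $X$. For positive integers $\ell$ and $v\le n$, define

$$\rho(\ell)=\Bigg(\sum_{j=0}^{\lfloor\log_2\ell\rfloor}\Big(\frac{M(4^j)}{2^j}\Big)^{4/3}\Bigg)^{3/4},\qquad
\Lambda(\ell,v)=\max_{1\le m\le\log_2(2n/v)}\frac{M(m2^m\ell v)}{m\ell},$$

where $m$ is an integer. Table 1 summarizes the results. The proofs are in Appendix B.

**Table 1.** Optimal designs, up to universal constants.

| Topologies | Constraint | Design | Cycle time |
|---|---|---|---|
| Static | None | Ring | $\rho(n)$ (Props. 3.1, 3.2) |
| Static | Consensus time $\le\ell$, or gap $\ge1/(2\ell^2)$ | Chorded ring | $\rho(\ell)+\Lambda(\ell,\ell)$ (Props. 3.3, 3.4) |
| Time-varying | Consensus time $\le\ell$ | Expander every $\ell$ rounds | $\mathbb EX+\Lambda(\ell,1)$ (Prop. 3.5) |

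### 3.1 Static topologies without a mixing constraint

Let $\mathcal C_n$ be the undirected ring. In about $2^j$ rounds, a walk on it can reach the heaviest of about $4^j$ sites, so it gains about $M(4^j)/2^j$ per round. It can exploit several scales at once, but the scales compete for its limited speed. Their gains combine in the $\ell^{4/3}$ norm.

**Proposition 3.1.** *For every $n$ and every law, $\tau(\mathcal C_n)\asymp\rho(n)$.*

The lower bound refines a polygon scale by scale, a method used in [13] and in grid matching [15]. The upper bound replaces the speed limit with a quadratic penalty, a relaxation familiar from matching theorems [16]. It then takes exponential moments with a different parameter at each scale.

No other static topology does better.

**Proposition 3.2.** *Every static topology, directed or not, has $\tau\gtrsim\rho(n)$. Static topologies with cycle time bounded uniformly in $n$ exist if and only if*

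$$\int_0^\infty x^{1/3}\,\mathbb P(X>x)^{2/3}\,dx<\infty.\tag{2}$$

Consider tails $\mathbb P(X>x)\sim x^{-2}(\log x)^{-\beta}$. The variance is finite for $\beta>1$, and the sufficient condition of [12] holds for $\beta>2$. Condition (2) holds exactly when $\beta>3/2$.

### 3.2 Static topologies with a mixing constraint

Fast mixing forces neighbourhoods to grow exponentially beyond radius $\ell$. A good design should look one-dimensional below that radius and grow no faster than necessary above it. Rings with chords, studied in [17] and used to synchronize parallel simulations in [18], do this when the chords are suitably spaced.

Fix graphs $\mathcal H_N$, $N\ge2$, on $N$ vertices with maximum degree at most four and second-smallest Laplacian eigenvalue at least a universal $c_0>0$ (Appendix A).

> **Algorithm 1: the chorded ring $\mathcal R_{n,\ell}$**
>
> 1. Start from $\mathcal C_n$. If $n<8\ell$, return it.
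> 2. Cut the ring into $N=\lfloor n/(4\ell)\rfloor$ *cells*, each with between $4\ell$ and $8\ell$ consecutive workers.
> 3. Call the workers in positions $1,\ell+1,2\ell+1,3\ell+1$ of each cell its *ports*.
> 4. For each edge of $\mathcal H_N$, add a chord between unused ports of the two corresponding cells.

**Proposition 3.3.** *The graph $\mathcal R_{n,\ell}$ has maximum degree at most three and spectral gap at least $\gamma_0/\ell^2$, for a universal $\gamma_0\in(0,1)$. Its consensus time is $O(\ell)$. For every law,*

$$\tau(\mathcal R_{n,\ell})\lesssim\rho(\ell)+\Lambda(\ell,\ell).$$

Our main result is that this cannot be improved. Let $\mathcal G^q$ join all pairs at distance at most $q$ in $\mathcal G$.

**Proposition 3.4.** *Let $1\le\ell\le n$ and let $\Delta\ge1$ be an integer. For every law, every static topology with consensus time at most $\Delta\ell$ has*

$$\tau\gtrsim\big(\rho(\ell)+\Lambda(\ell,\ell)\big)/\Delta.$$

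*The minimum cycle time has order $\rho(\ell)+\Lambda(\ell,\ell)$ in each of the following classes:*

- *static topologies with consensus time at most $\ell$;*
- *undirected static topologies with spectral gap at least $1/(2\ell^2)$.*

*For a universal $q$, the graph $\mathcal R_{n,\ell}^q$ belongs to both classes and attains this order for all laws.*

The power $q$ serves only to meet the constraints exactly. The chorded ring itself meets them up to a constant.

### 3.3 Time-varying topologies

Periodic averaging is known to mitigate stragglers [19]. Doing it over an expander is optimal.

**Proposition 3.5.** *For every $\ell\ge1$ and every law, the optimal cycle time among all topologies with consensus time at most $\ell$ has order $\mathbb EX+\Lambda(\ell,1)$. This order is attained by using $\mathcal R_{n,1}^q$ once every $\ell$ rounds and not communicating otherwise.*

## 4 Examples

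Table 2 evaluates Proposition 3.4, with $r=\ell\log_2(2n/\ell)$. It uses $M(N)\asymp\log^{1/\beta}(2N)$ for Weibull laws and $M(N)\asymp N^{1/\alpha}$ for Pareto laws. In this section, constants may depend on $\alpha$ and $\beta$.

**Table 2.** Orders of the cycle time under common straggler models.

| $\mathbb P(X>x)$ | Complete graph | Static optimum at consensus time $\ell$ | Largest gap with $\tau=O(1)$ |
|---|---|---|---|
| $e^{-x}$ | $\log n$ | $1$ | $1$ |
| $e^{-x^\beta}$, $\beta<1$ | $\log^{1/\beta}n$ | $1+(\log n)^{1/\beta-1}/\ell$ | $(\log n)^{2-2/\beta}$ |
| $x^{-\alpha}$, $\alpha>2$ | $n^{1/\alpha}$ | $1+(nr)^{1/\alpha}/r$ | $n^{-2/(\alpha-1)}\log^2n$ |
| $x^{-2}$ | $\sqrt n$ | $\log^{3/4}(2\ell)+\sqrt{n/r}$ | none |
| $x^{-\alpha}$, $1<\alpha<2$ | $n^{1/\alpha}$ | $(nr)^{1/\alpha}/r$ | none |

Take $\alpha=3$. The ring has bounded cycle time and gap of order $n^{-2}$. Chords raise the gap to order $(\log^2n)/n$ while keeping the cycle time bounded.

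Tuning the degree of a ring lattice is much worse. Linking each worker to its $d$ nearest neighbours gives gap $O(d^2/n^2)$ and cycle time at least $M(d)$. Reaching the same gap in this way costs a cycle time of order at least $n^{1/6}$.

## 5 Conclusions

We determined the optimal trade-off between mixing and straggling for every i.i.d. law with finite mean. Among static topologies, the search reduces to one parameter, the spacing of the chords on a ring.

The constants are not optimized. Correlated computation times and topologies that react to observed delays are not covered. Consensus time is also a worst-case measure, and finer measures of mixing [20, 21] could favour other designs.

## Appendix A: Preliminaries

We use two published results.

- **Expanders [22].** For each $\varepsilon>0$, a random 4-regular graph on $N$ vertices has second adjacency eigenvalue at most $2\sqrt3+\varepsilon$ with probability tending to one. This gives $\mathcal H_N$ for large $N$. Paths serve for the finitely many other $N$.
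- **Self-bounding inequality [23, Thm. 6.12].** Let $Y_i\in[0,1]$ be finitely many independent variables, and let $Z=\max_{I\in\mathcal I}\sum_{i\in I}Y_i$ for a family $\mathcal I$ of index sets. Then $Z$ is self-bounding, so

$$\ln\mathbb Ee^Z\le(e-1)\,\mathbb EZ.\tag{3}$$

Define

$$u(N)=\inf\{x\ge0:\mathbb P(X>x)\le1/N\},\qquad a_j=u(4^j)/2^j,\qquad b_j=M(4^j)/2^j.$$

For $x\ge0$, we have $x<u(N)$ if and only if $\mathbb P(X>x)>1/N$. In particular, $a_0=0$.

The function $M$ is nondecreasing and subadditive. Hence $b_j/2\le b_{j+1}\le2b_j$ and $\rho(2\ell)\lesssim\rho(\ell)$.

**Lemma A.1.** $M(N)\le u(N)+N\,\mathbb E(X-u(N))_+\le2M(N)$.

*Proof.* Write $p(x)=\mathbb P(X>x)$. The middle expression equals $\int_0^\infty\min(1,Np(x))\,dx$, while $M(N)=\int_0^\infty(1-(1-p(x))^N)\,dx$. The second integrand lies between one half of the first and the first. ∎

**Lemma A.2.** *On a static topology of diameter $D$,*

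$$\max\{K\tau,\,M(nK)\}\le\mathbb ET_K\le(K+D)\tau.$$

*Proof.* The sequence $\mathbb ET_K$ is subadditive, so $\tau=\lim\mathbb ET_K/K=\inf\mathbb ET_K/K$. Every site lies on a walk, so $\mathbb ET_K\ge M(nK)$.

For the upper bound, take $Q$ blocks of $K$ rounds separated by $D$ rounds. Their heaviest walks can be joined, so $\mathbb ET_{Q(K+D)}\ge Q\,\mathbb ET_K$. Let $Q\to\infty$. ∎

**Lemma A.3.** *Consider two finite families of walks, each on sites with i.i.d. weights of law $X$. Suppose a map between their sites is at most $s$-to-one and sends each walk of the first family injectively into a walk of the second. Then the expected heaviest weight in the first family is at most $s$ times that in the second. In particular, $\tau(\mathcal G^q)\le q\,\tau(\mathcal G)$ for static $\mathcal G$.*

*Proof.* Colour the sites with $s$ colours so that the map is injective on each colour. The largest weight that a walk collects on one colour is stochastically dominated by the heaviest weight in the second family. Sum over colours. For the last claim, use $(i,k)\mapsto(i,qk)$. ∎

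**Lemma A.4.** *Spectral gap at least $\gamma\in(0,1)$ implies consensus time at most $r=2\lceil\gamma^{-1/2}\rceil$.*

*Proof.* We use Chebyshev acceleration, as in [3]. With $\mathsf T_r$ the Chebyshev polynomial, set $P=\mathsf T_r(A/(1-\gamma))/\mathsf T_r(1/(1-\gamma))$. The denominator is at least $\frac12(1+\sqrt\gamma)^r\ge2$. The numerator has norm at most one on $\mathbf 1^\perp$. So (1) holds. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 3.1

Write $J=\lfloor\log_2n\rfloor$, $\rho=\rho(n)$ and $\tau=\tau(\mathcal C_n)$. Lift the ring to $\mathbb Z$, giving $(x,k)$ the weight of $(x\bmod n,k)$. We may require walks to start at a weightless site $(0,0)$. This does not change $\tau$, since any worker can be reached in $n$ rounds.

For a finite set $S\subset\mathbb Z\times\{1,\dots,K\}$, define its energy by

$$\mathcal E(S)=\min\Big\{\int_0^Kf'(t)^2dt:\ f(0)=0,\ f(k)=x\text{ for all }(x,k)\in S\Big\}.$$

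Call $S$ a *chain* if it has at most one site per round. Otherwise set $\mathcal E(S)=\infty$. For a chain, the minimizer is linear between constraints and constant after the last one. Every subset of a walk has energy at most $K$.

**Lemma B.1.** *Let $0<\beta\le1$, $p>0$ and $\lambda=(12p)^{2/3}\beta^{-1/3}$. For every $S$,*

$$\sum_{\text{chains }S'}p^{|S'|}e^{-\beta\mathcal E(S\cup S')}\le2e^{\lambda K}e^{-\beta\mathcal E(S)}.$$

*Proof.* We may assume that $S$ is a chain. Add the sites $(x_i,k_i)$ of $S'$ in order of increasing round. Put $k_0=0$ and $d_i=k_i-k_{i-1}$.

Let $f$ and $g$ be the minimizers before and after the $i$th addition. The difference $g-f$ vanishes at all earlier constraints, so $\int g'^2=\int f'^2+\int(g'-f')^2$. In particular it vanishes at $k_{i-1}$. By Cauchy–Schwarz, the energy therefore increases by at least $(x_i-f(k_i))^2/d_i$. This also holds if the new energy is infinite.

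For every real $c$,

$$\sum_{x\in\mathbb Z}e^{-\beta(x-c)^2/d_i}\le1+\sqrt{\pi d_i/\beta}\le3\sqrt{d_i/\beta}.$$

Sum over the positions from last to first, and use $\sum_id_i\le K$. The sum in the lemma is at most

$$e^{-\beta\mathcal E(S)}e^{\lambda K}\sum_{m\ge0}\Big(3p\beta^{-1/2}\sum_{d\ge1}\sqrt d\,e^{-\lambda d}\Big)^m.$$

We have $\sqrt d\,e^{-\lambda d/2}\le\lambda^{-1/2}$ and $\sum_{d\ge1}e^{-\lambda d/2}\le2/\lambda$. The expression in parentheses is thus at most $6p\beta^{-1/2}\lambda^{-3/2}=1/2$. ∎

**Proposition 3.1, upper bound.** $\tau\lesssim\rho$.

*Proof.* **Step 1: independent layers.** Let $u=u(4^J)$. Summed over all workers, the excesses $(X-u)_+$ contribute at most $n\,\mathbb E(X-u)_+\le4b_J\le4\rho$ per round, by Lemma A.1. It remains to treat $\min(X,u)$, and we may assume $u>\rho$.

Let $w_r=2^r\rho$, $r=0,\dots,R$, be all the values of this form below $u$. Let $p_r=\mathbb P(X>w_r)$. Give each site of the ring independent marks $\xi_r\sim\mathrm{Bernoulli}(p_r)$. Then $\min(X,u)$ is stochastically dominated by

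$$\rho+2\sum_rw_r\xi_r.\tag{4}$$

Indeed, for $w_r\le x<2w_r$, the first variable exceeds $x$ with probability at most $p_r$, and the second with probability at least $p_r$. The cases $x<\rho$ and $x\ge u$ are immediate.

Each $r$ satisfies $4^{-j}<p_r\le4^{1-j}$ for one $j\in\{1,\dots,J\}$. For this $j$, we have $w_r<u(4^j)\le2M(4^j)$. The values $w_r$ with the same $j$ form a geometric sequence, so

$$\sum_rw_r^{4/3}p_r^{2/3}\lesssim\sum_{j\le J}b_j^{4/3}=\rho^{4/3}.\tag{5}$$

**Step 2: induction over layers.** Set $\Phi_{-1}(S)=-\rho\,\mathcal E(S)$ and

$$\Phi_r(S)=\sup_{S'}\big\{w_r|S'|+\Phi_{r-1}(S\cup S')\big\},$$

where $S'$ ranges over chains whose sites all have $\xi_r=1$. Define

$$\lambda_r=(12ep_r)^{2/3}(w_r/\rho)^{1/3},\qquad F_r=\sum_{i=0}^rw_i(\lambda_iK+\ln2).$$

We claim that, for every $S$ and every $w\ge w_r$,

$$\mathbb E\exp(\Phi_r(S)/w)\le\exp\big((F_r-\rho\,\mathcal E(S))/w\big).\tag{6}$$

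For $r=-1$, this is an equality for all $w>0$.

Let $r\ge0$. The sites of a chain $S'$ lie in distinct rounds, so they all have $\xi_r=1$ with probability $p_r^{|S'|}$. This event is independent of $\Phi_{r-1}$. Bounding the supremum by a sum and using the induction hypothesis gives

$$\mathbb Ee^{\Phi_r(S)/w_r}\le e^{F_{r-1}/w_r}\sum_{S'}(ep_r)^{|S'|}e^{-(\rho/w_r)\mathcal E(S\cup S')}.$$

Lemma B.1 with $\beta=\rho/w_r\le1$ proves (6) for $w=w_r$. Jensen's inequality extends it to larger $w$.

**Step 3: conclusion.** By (6) and Jensen's inequality, $\mathbb E\Phi_R(\emptyset)\le F_R$. If $S_r$ is the set of sites with $\xi_r=1$ on a walk, then

$$\sum_rw_r|S_r|\le\Phi_R(\emptyset)+\rho K.$$

Divide by $K$ and let $K\to\infty$. The cycle time for the weights (4) is at most

$$3\rho+2\sum_rw_r\lambda_r=3\rho+2(12e)^{2/3}\rho^{-1/3}\sum_rw_r^{4/3}p_r^{2/3}.$$

By (5), this is $O(\rho)$. ∎

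**Proposition 3.1, lower bound.** $\tau\gtrsim\rho$.

*Proof.* **Step 1: choosing the scales.** For $0\le j\le J$,

$$\mathbb E(X-u(4^j))_+\le\sum_{i=j}^{J-1}4^{-i}u(4^{i+1})+\mathbb E(X-u(4^J))_+.$$

Lemma A.1 then gives

$$b_j\le4\sum_{i=j}^J2^{j-i}a_i+2\cdot2^{j-J}b_J.\tag{7}$$

Set $s_j=(b_j/\rho)^{1/3}\le1$. Then $\sum_js_j^4=1$ and $\sum_jb_js_j=\rho$. Also $s_j\le2^{(i-j)/3}s_i$ for $i\ge j$. Multiplying (7) by $s_j$ and summing yields

$$\rho\le11\sum_{j=1}^Ja_js_j+6b_J.$$

Lemma A.2 with $K=n$ gives $b_J\le4\tau$. Moreover, $a_1s_1\le M(4)\le4\tau$. The indices $j\ge2$ with $2^js_j<1$ contribute at most $\rho/120$ to the sum, because $a_js_j\le2\rho s_j^4<2\rho\,16^{-j}$.

Split the remaining indices $j\ge2$ into three classes modulo 3. It suffices to prove, for each nonempty class $\mathcal J$, that

$$\tau\ge\frac1{100}\sum_{j\in\mathcal J}a_js_j.\tag{8}$$

For $j\in\mathcal J$, put $h_j=\lceil2^js_j\rceil$ and $L_j=\lceil6\cdot2^j/s_j\rceil$. Since $2^js_j\ge1$,

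$$h_j\le n,\qquad h_jL_j\ge6\cdot4^j,\qquad h_j/L_j\le s_j^2/3,\qquad L_j\le7\cdot2^j/s_j.$$

The quantity $2^j/s_j$ grows by a factor of at least $2^{2/3}$ when $j$ increases by one. Hence $L_{j'}\ge3L_j$ whenever $j'>j$ both lie in $\mathcal J$.

**Step 2: independent layers.** Give each site independent marks $\xi_j\sim\mathrm{Bernoulli}(4^{-j}/2)$, and let $Y=\max_{j\in\mathcal J}u(4^j)\xi_j$. For $x\ge0$,

$$\mathbb P(Y>x)\le\sum_{j:\,4^{-j}<\mathbb P(X>x)}4^{-j}/2\le\mathbb P(X>x).$$

We may therefore prove (8) for weights of law $Y$.

**Step 3: building a walk.** Take $K\ge3\max_jL_j$. Start with the polygon $f=0$ on $[0,K]$, which has one segment. Process $j\in\mathcal J$ in decreasing order. Before step $j$, every segment will have duration at least $3L_j$.

At step $j$, leave unchanged the segments with $|f'|>1/2$. In any other segment, of duration $d$, place $\lfloor d/(3L_j)\rfloor\ge d/(6L_j)$ disjoint blocks of $3L_j$ rounds. The *box* of a block consists of the sites $(x,k)$ with $k$ in its middle third and $f(k)\le x<f(k)+h_j$. Choose one site in each box, taking one with $\xi_j=1$ if possible. Insert the chosen sites as vertices, and call the new polygon $g$.

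Consecutive vertices are now at least $L_j$ rounds apart, which preserves the invariant. Also $|g'-f'|\le h_j/L_j\le s_j^2/3$, so no slope ever exceeds $1/2+1/3$ in absolute value. Since $g-f$ vanishes at the old vertices,

$$\int g'^2=\int f'^2+\int(g'-f')^2\le\int f'^2+Ks_j^4/9.$$

The energy thus stays at most $K/9$. At every step, the segments with $|f'|\le1/2$ have total duration at least $5K/9$.

A box contains at least $6\cdot4^j$ distinct sites of the ring. Its position depends only on marks of higher index. It therefore contains a site with $\xi_j=1$ with probability at least $1-e^{-3}$. The vertices added at step $j$ have expected total weight at least

$$\frac{5K}{9}\cdot\frac{1-e^{-3}}{6L_j}\,u(4^j)\ge\frac{Ka_js_j}{100}.$$

The final polygon has integer vertices and slopes in $[-1,1]$, so one walk visits all its vertices. This proves (8). ∎

### B.2 Proof of Proposition 3.2

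Let $\mathcal G$ be static, with diameter $D$ and cycle time $\tau$.

**Scales above the diameter.** For $D\le2^j\le n$, apply Lemma A.2 with $K=\lceil4^j/n\rceil$. It gives

$$b_j\le(2^j/n+2D/2^j)\,\tau.$$

These bounds sum to at most $6\tau$. Hence $\rho(n)\le\rho(D)+6\tau$.

**Scales below the diameter.** If $D\le5$, then $\rho(D)\lesssim\mathbb EX\le\tau$. Otherwise, let $m=\lfloor D/2\rfloor$, and let $v_0,\dots,v_D$ be a directed path of distinct workers. Write $|x|$ for the distance from $x$ to $0$ in $\mathcal C_m$. For $1\le k\le m$, map

$$(x,k)\longmapsto(v_{|x|+k},\,2k).$$

This map is at most two-to-one. Along a ring walk, the index $|x|+k$ increases by 0, 1 or 2 per step, so the image lies on a walk of $\mathcal G$. Lemmas A.2 and A.3 give

$$m\,\tau(\mathcal C_m)\le2\,\mathbb ET_{2m}(\mathcal G)\le4D\tau.$$

By Proposition 3.1, $\rho(D)\lesssim\rho(m)\lesssim\tau$. Thus $\tau\gtrsim\rho(n)$.

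**The integral condition.** By this bound and Proposition 3.1, uniformly bounded cycle time is possible exactly when $\sum_{j\ge0}b_j^{4/3}<\infty$.

Since $\mathbb EX<\infty$, we have $2^{-J}b_J=M(4^J)/4^J\to0$. Letting $J\to\infty$ in (7) gives $b_j\le4\sum_{i\ge j}2^{j-i}a_i$. Together with $a_j\le2b_j$, this shows that the sequences $(a_j)$ and $(b_j)$ have comparable $\ell^{4/3}$ norms. Finally,

$$\mathbb P(X>x)^{2/3}\asymp\sum_{j\ge1}4^{-2j/3}\,\mathbf 1\{x<u(4^j)\}.$$

Multiplying by $x^{1/3}$ and integrating shows that the integral in (2) has order $\sum_ja_j^{4/3}$. ∎

### B.3 Proof of Proposition 3.3

Divide the rounds into consecutive *epochs* of $\ell$ rounds.

**Lemma B.2.** *Let $v\le n$ and $\Delta\ge2$. Suppose the workers are partitioned into cells, and each cell $c$ has a set $\Gamma(c)$ of at most $\Delta v$ workers that meets at most $\Delta$ cells. Suppose that, for every cell and epoch:*

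1. *a walk starting the epoch in $c$ stays in $\Gamma(c)$ up to and including the first round of the next epoch;*
2. *the heaviest one-epoch walk starting in $c$ has expected weight at most $\omega$.*

*Then $\tau\le2\omega/\ell+C_\Delta\Lambda(\ell,v)$, where $C_\Delta$ depends only on $\Delta$.*

*Proof.* Write $\Lambda=\Lambda(\ell,v)$, $\theta=2\ell\Lambda$ and $\bar m=\lfloor\log_2(2n/v)\rfloor$. By Lemma A.1,

$$u(m2^m\ell v)\le m\theta\qquad(1\le m\le\bar m).\tag{9}$$

Split each weight into three parts:

$$X'=\min(X,\theta),\qquad X''=\min(X,\bar m\theta)-X',\qquad X'''=(X-\bar m\theta)_+.$$

Let $\bar N=\bar m2^{\bar m}\ell v\ge\bar m\ell n$. By (9) and Lemma A.1, the third part contributes per round at most

$$n\,\mathbb EX'''\le2nM(\bar N)/\bar N\le2\Lambda.$$

Fix a cell and an epoch. Let $W'$ and $W''$ be the weights of the heaviest one-epoch walks from that cell under $X'$ and $X''$. Inequality (3) gives

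$$\ln\mathbb Ee^{W'/\theta}\le2\omega/\theta.$$

By (9), $\mathbb P(X>m\theta)\le2^{-m}/(\ell v)$ for $m\le\bar m$. Hence

$$\mathbb Ee^{X''/(2\theta)}\le1+\sum_{m\ge1}\frac{e^{m/2}2^{-m}}{\ell v}\le1+\frac5{\ell v}.$$

The variable $W''$ is at most the sum of $X''$ over $\Gamma(c)$ during the epoch. This sum has at most $\Delta\ell v$ terms, so

$$\ln\mathbb Ee^{W''/(2\theta)}\le5\Delta.$$

Over $Q$ epochs, a walk has at most $n\Delta^Q$ possible sequences of starting cells. For a fixed sequence, the variables of different epochs are independent. Apply the inequality $\mathbb E\max_iZ_i\le z\ln\sum_i\mathbb Ee^{Z_i/z}$, with $z=\theta$ for the first part and $z=2\theta$ for the second. Letting $Q\to\infty$ gives

$$\ell\tau\le\theta\ln\Delta+2\omega+2\theta(\ln\Delta+5\Delta)+2\ell\Lambda.\qquad∎$$

*Proof of Proposition 3.3.* Each port carries at most one chord, so degrees are at most three.

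**Spectral gap.** Let $\mathbf L$ be the Laplacian and $f\in\mathbb R^n$. If $n<8\ell$, treat the ring as a single cell. Let $\mu_c$ be the mean of $f$ on cell $c$, and let $\bar\mu$ be the average of the $\mu_c$. Let $E_c$ be the sum of squared differences of $f$ along the edges inside $c$.

Cauchy–Schwarz gives $(f_i-\mu_c)^2\le8\ell E_c$ for $i\in c$. If a chord $ij$ joins cells $c$ and $c'$, then

$$(\mu_c-\mu_{c'})^2\le3\big(8\ell E_c+8\ell E_{c'}+(f_i-f_j)^2\big).$$

Summing over the edges of $\mathcal H_N$ and using its expansion gives $\sum_c(\mu_c-\bar\mu)^2\le96c_0^{-1}\ell\,f^\top\mathbf Lf$. Therefore

$$\sum_i(f_i-\bar\mu)^2\le128\ell^2\sum_cE_c+16\ell\sum_c(\mu_c-\bar\mu)^2\lesssim\ell^2f^\top\mathbf Lf.$$

So $\lambda_2(\mathbf L)\gtrsim\ell^{-2}$. The matrix $A=I-\mathbf L/6$ is symmetric, stochastic and positive semidefinite, with gap $\lambda_2(\mathbf L)/6$. Lemma A.4 bounds the consensus time.

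**Cycle time.** If $n<8\ell$, Proposition 3.1 gives $\tau\lesssim\rho(8\ell)\lesssim\rho(\ell)$. Otherwise we apply Lemma B.2 with $v=\ell$.

Ports are at ring distance at least $\ell$ from each other. A shortest path with at most $\ell$ edges therefore uses at most one chord. Each of its two ring portions crosses at most one cell boundary. The workers within distance $\ell$ of cell $c$ thus lie in at most $3\cdot5\cdot3=45$ cells. Let $\Gamma(c)$ be their union, which has at most $360\ell$ workers.

Let $\phi(i)\in\{0,\dots,3\ell\}$ be the ring distance from $i$ to the nearest port. It changes by at most one along every edge, including chords. It takes each value at most eight times per cell, hence at most 360 times on $\Gamma(c)$. Apply Lemma A.3 to the map $(i,k)\mapsto(\phi(i),k)$ into $\mathcal C_{4\ell}$. With Lemma A.2 and Proposition 3.1, this shows that we may take

$$\omega=360\,\mathbb ET_\ell(\mathcal C_{4\ell})\le1080\,\ell\,\tau(\mathcal C_{4\ell})\lesssim\ell\rho(\ell).$$

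Lemma B.2 with $\Delta=360$ completes the proof. ∎

### B.4 Proof of Proposition 3.4

**Lemma B.3.** *Let $v\le n$. Suppose a topology has consensus time at most $\Delta\ell$, and at least $v$ workers can be reached in $\ell$ steps from every site. Then*

$$\tau\ge\frac{\Lambda(\ell,v)}{4(\Delta+2)}.$$

*Proof.* Fix $m\ge1$ with $2^mv\le2n$. From any site, choose a set $S$ of $v$ workers reachable in $\ell$ steps. Let $P$ be the product of the matrices (1) for the next $m$ windows of $\Delta\ell$ steps, so that $\|P-\Pi\|_2\le2^{-m}$.

The vector $y=P\mathbf 1_S$ is supported on workers reachable in $(\Delta+1)m\ell$ steps. It satisfies

$$\sum_iy_i=v,\qquad\|y\|_2^2\le v^2/n+4^{-m}v.$$

By Cauchy–Schwarz, its support has size at least $\frac12\min(n,4^mv)\ge2^mv/4$.

Now build a walk in phases of $(\Delta+2)m\ell$ rounds. In each phase, consider the sites of these reachable workers during the last $m\ell$ rounds. Move to the worker with the heaviest such site and stay there until the phase ends.

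There are at least $m2^m\ell v/4$ candidate sites, and their weights are independent of earlier phases. By subadditivity of $M$, the expected gain per phase is at least $M(m2^m\ell v)/4$. Divide by the phase length and maximize over $m$. ∎

*Proof of Proposition 3.4.* In a strongly connected digraph, at least $\ell$ workers are reachable in $\ell$ steps. Lemma B.3 gives $\tau\gtrsim\Lambda(\ell,\ell)/\Delta$. Proposition 3.2 gives $\tau\gtrsim\rho(n)\ge\rho(\ell)$. This proves the lower bound. It applies to both classes, because gap at least $1/(2\ell^2)$ implies consensus time at most $4\ell$.

For attainment, take $q=\lceil4/\gamma_0\rceil$. By Lemma A.4, $\mathcal R_{n,\ell}$ has consensus time at most $q\ell$. Hence $\mathcal R_{n,\ell}^q$ has consensus time at most $\ell$. It also supports $A^q$, whose gap is at least

$$1-(1-\gamma_0/\ell^2)^q\ge1-e^{-4/\ell^2}\ge1/(2\ell^2).$$

Finally, Lemma A.3 and Proposition 3.3 give $\tau(\mathcal R_{n,\ell}^q)\lesssim\rho(\ell)+\Lambda(\ell,\ell)$. ∎

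### B.5 Proof of Proposition 3.5

The lower bound follows from $\tau\ge\mathbb EX$ and Lemma B.3 with $v=\Delta=1$.

For the upper bound, let $\mathcal G(k)=\mathcal R_{n,1}^q$ when $\ell$ divides $k$, and let $\mathcal G(k)$ contain only self-loops otherwise. Every window of $\ell$ steps uses $\mathcal R_{n,1}^q$ once. That graph has consensus time one, so the schedule has consensus time at most $\ell$.

The degree of $\mathcal R_{n,1}^q$ is bounded by a universal constant, and a walk stays at one worker throughout each epoch. Lemma B.2 therefore applies with single workers as cells, $v=1$ and $\omega=\ell\,\mathbb EX$. It gives $\tau\lesssim\mathbb EX+\Lambda(\ell,1)$. ∎
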